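# Sequential Pari-Mutuel Betting Is Complete for the First-Order Theory of the Reals

Claude

*Autonomous unpublished manuscript*

**Summary:** Bettors with given budgets and publicly known, differing probabilities (zeros allowed) enter a pari-mutuel pool in turn, once each. The numbers of bettors and horses are unrestricted. Locating the first bet of an exact pure subgame-perfect equilibrium, even roughly, is shown to be polynomially equivalent to deciding arbitrary first-order sentences about the real numbers. It follows, without any unproved hypothesis, that no polynomial-time method exists.

## Introduction.

The last bettor to enter a pari-mutuel pool has an easy problem. Isaacs and Thrall¹ solved it by ranking the horses and extracting square roots. Thrall then admitted a second bettor, and found in an example that the profit of the first fell from .22 to .08. What should the first have bet, had he foreseen the second, and had the second foreseen a third?

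There are two encouraging precedents. Hinnosaar² solved the sequential contest for a single prize among any number of identical players. Liu, Ni, Shen, Wang and Zhang³ gave a polynomial algorithm for many prizes and two players with budgets, when no outside money is present. On the negative side, multilevel linear programs are hard for successive levels of the polynomial hierarchy,⁴ and discrete sequential scheduling games are PSPACE-complete.⁵ Since each bettor moves only once, one might expect PSPACE to be the limit here too.

We show that the problem is equivalent, under polynomial-time reductions, to Tarski's decision problem for the real field,⁶ with no bound on the number of quantifier alternations. It is therefore NEXPTIME-hard. This remains so when each bettor gives positive probability to at most three horses, and we need only tell whether the first bettor puts nothing or at least a quarter of his budget on a given horse. Every bettor is free to bet on every horse. The result concerns exact equilibria and differing beliefs.

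Section 1 defines the problem and gives the upper bound. Section 2 reduces an arbitrary sentence to the sign of a non-zero max–min over a cube; a related bounded normal form, for each fixed number of alternations, is due to Schaefer and Štefankovič.⁷ Section 3 solves two special betting problems, and section 4 combines them to prove the main theorem. Applications and an example follow in sections 5 and 6.

Several ideas are borrowed. The doubling formula (7) is the device of Fischer and Rabin⁸ and of Davenport and Heintz.⁹ Widely separated tolerances were used to approximate definable sets by Gabrielov and Vorobjov.¹⁰ Multiplication by means of reciprocals appears in the work of Abrahamsen, Adamaszek and Miltzow.¹¹ Section 3 uses the classical idea of investing just enough to deter entry.¹²

---

¹ Thrall, R. M., "Some Results in Non-Linear Programming," RAND RM-909, 1952, which also reports Isaacs's solution.
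² Hinnosaar, T., "Optimal Sequential Contests," *Theoretical Economics* 19, 2024.
³ "Stackelberg vs. Nash in the Lottery Colonel Blotto Game," arXiv:2410.07690.
⁴ Jeroslow, R., "The Polynomial Hierarchy and a Simple Model for Competitive Analysis," *Math. Programming* 32, 1985.
⁵ Paes Leme, R., Syrgkanis, V., and Tardos, É., "The Curse of Simultaneity," ITCS, 2012.
⁶ Tarski, A., "A Decision Method for Elementary Algebra and Geometry," RAND R-109, 1948.
⁷ "Beyond the Existential Theory of the Reals," *Theory Comput. Syst.* 68, 2024.
⁸ "Super-Exponential Complexity of Presburger Arithmetic," *SIAM–AMS Proc.* 7, 1974. See also Berman, L., "The Complexity of Logical Theories," *Theoret. Comput. Sci.* 11, 1980.
⁹ "Real Quantifier Elimination Is Doubly Exponential," *J. Symbolic Comput.* 5, 1988.
¹⁰ "Approximation of Definable Sets by Compact Families, and Upper Bounds on Homotopy and Homology," *J. London Math. Soc.* 80, 2009.
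¹¹ "The Art Gallery Problem Is ∃ℝ-Complete," *J. ACM* 69, 2022.
¹² For example, Dixit, A., "A Model of Duopoly Suggesting a Theory of Entry Barriers," *Bell J. Econ.* 10, 1979.

## §1. A Sequential Maximization Problem.

The public has staked $s_j>0$ on horse $j$ $(j=1,\dots,n)$. Bettor $i$ $(i=1,\dots,m)$ has a budget $B_i>0$ and a probability vector $p_i\ge0$. These data are rational and known to all. After seeing the earlier bets, bettor $i$ chooses a vector $x_i\ge0$ with $\sum_jx_{ij}=B_i$. With $P=s+\sum_i x_i$ and $T=\sum_jP_j$, his expected profit is

$$H(T)\sum_j\frac{p_{ij}x_{ij}}{P_j}-B_i, \tag{1}$$

where $H(T)>0$ is the total paid out. Since $T$ is fixed, he maximizes

$$U_i(x_i,P)=\sum_j\frac{v_{ij}x_{ij}}{P_j}, \tag{2}$$

where the vector of *weights* $v_i$ is any positive multiple of $p_i$.

By an *equilibrium* we mean a subgame-perfect equilibrium in pure strategies. One exists, since the game has perfect information, finitely many moves, compact action sets and continuous payoffs.* Our problem is this:

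**First Bet.** Is there an equilibrium in which $x_{11}\ge B_1/4$?

Let $E_i(s,P)$ say that $P$ is an equilibrium outcome when the pools stand at $s$ and bettors $i,\dots,m$ remain. Then $E_{m+1}(s,P)$ says that $P=s$. An equilibrium consists of a first bet, together with a continuation equilibrium after each possible bet, such that the first bet is optimal. Hence $E_i(s,P)$ is equivalent to

$$\exists x\,\forall x'\,\exists P'\ \big[E_{i+1}(s+x',P')\ \wedge\ (x'=x\to P'=P)\ \wedge\ U_i(x',P')\le U_i(x,P)\big], \tag{3}$$

where $x,x'$ range over the bets of bettor $i$. Since $E_{i+1}$ occurs only once, the resulting formula for $E_1$ has polynomial length. Adding the condition on $x_{11}$ and quantifying $P$ existentially gives our first result.

**Theorem 1.** *First Bet reduces in polynomial time to deciding a first-order sentence over $(\mathbb R,+,\times,<)$.*

---

\*Harris, C., "Existence and Characterization of Perfect Equilibrium in Games of Perfect Information," *Econometrica* 53, 1985.

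## §2. A Max–Min Problem.

Let $\Theta$ be a first-order sentence. By naming subterms we may suppose that each atom has at most three variables, degree at most two, and bounded coefficients. Substitute $(2x-1)/(x(1-x))$, with $0<x<1$, for each variable. Clear denominators and move the range conditions into the quantifier-free part. In polynomial time we obtain the form

$$Q_1x_1\in[0,1]\ \cdots\ Q_rx_r\in[0,1]\quad\psi(x).$$

Here $\psi$ is built by "and" and "or" from atoms $f>0$ and $f\ge0$. Each $f$ has at most three variables, bounded degree and bounded integer coefficients.

Give the existential variables to a player Max and the universal ones to Min. The *winner* is Max if $\Theta$ is true, and Min otherwise. Call $a\in[0,1]^i$ *favorable* if, when the first $i$ variables are set equal to $a$, the remaining sentence has the truth value of $\Theta$.

Winning may require exact equalities, whereas we want a continuous payoff that is strictly favorable to the winner. We shall therefore test the atoms with a tolerance which the players select during play.

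**Clearance.** We define semialgebraic sets $W_i\subset[0,1]^i\times(0,\frac12]$. Let $(a,c)\in W_r$ if $a$ is favorable and each $f(a)$ is either zero or at least $c$ in absolute value.

If the winner owns $x_{i+1}$, let $(a,c)\in W_i$ if $(a,y,c)\in W_{i+1}$ for some $y$. Otherwise, let $d\ge2$ bound the degrees in a quantifier-free description of $W_{i+1}$. Let $(a,c)\in W_i$ if, for all $y\in[0,1]$ and $0<\gamma\le c$,

$$(a,y,\gamma^{d+1})\in W_{i+1},\quad\text{or}\quad (a,y',c)\in W_{i+1}\text{ for some }y'\text{ with }|y'-y|\le\gamma. \tag{4}$$

Membership in each $W_i$ is preserved when $c$ decreases.

We claim that every favorable $a$ has $(a,c)\in W_i$ for some $c>0$. Only case (4) of the backward induction needs an argument. Fix $a$. Write each polynomial describing $W_{i+1}$ which does not then vanish identically as

$$c^k\big(q_0(y)+c\,q_1(y,c)\big),\qquad q_0\not\equiv0.$$

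Let $Z$ be the finite set of zeros in $[0,1]$ of all the $q_0$. If $y$ is farther than $\gamma$ from $Z$, then $|q_0(y)|\ge C\gamma^d$, with $C>0$ depending on $a$. For small $\gamma$, all the signs are therefore constant on $0<c\le\gamma^{d+1}$. Since $(a,y)$ is favorable, the induction hypothesis gives the first alternative of (4). If $y$ is within $\gamma$ of $Z$, the second alternative holds for small $c$, because $Z$ is finite. This proves the claim.

We use the following bound.* Eliminating at most three quantifiers from a formula with $\ell$ free variables, degrees at most $d$, and integer coefficients of at most $b$ bits gives degrees $d^{O(1)}$ and coefficients of $b\,d^{O(\ell)}$ bits. Applied $r$ times, it bounds all degrees and bit lengths for the $W_i$ by $2^{2^{O(r)}}$.

The right endpoint of the interval $W_0$ is a positive root of one of its defining polynomials, so Cauchy's root bound applies to it. Put $\epsilon(t)=2^{-2^t}$. For a sufficiently large absolute integer $C$, the number $K=2^{Cr}$ satisfies $\epsilon(K)\in W_0$, and $2^K\ge d+1$ for every $d$ used in (4). The sets $W_i$ need not be computed.

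**Choice of tolerance.** After $x_i$ is chosen, let the *other* player choose a bit $b_i$. Put

$$w_i=4K\,2^{r-i},\qquad \ell_i=\sum_{j\le i}b_jw_j.$$

The winner can ensure that after round $i$ there is a point $a$ with

$$(a,\epsilon(\ell_i+K))\in W_i,\qquad \max_{j\le i}|x_j-a_j|\le\epsilon(\ell_i+w_i). \tag{5}$$

This holds for $i=0$. If the winner owns $x_{i+1}$, he plays the $y$ given by the definition of $W_i$, and either bit preserves (5).

If his opponent plays $x_{i+1}=y$, apply (4) with $\gamma=\epsilon(\ell_i+w_{i+1})$. In the first alternative the winner takes $b_{i+1}=1$ and extends $a$ by $y$. This works because $\epsilon(\ell_{i+1}+K)=\gamma^{2^K}\le\gamma^{d+1}$. In the second he takes $b_{i+1}=0$ and extends $a$ by $y'$.

Now put $t=\ell_r+2K$. At the end of play, $|f(x)-f(a)|<\epsilon(t)$ for each atom, while $f(a)$ is zero or exceeds $2\epsilon(t)$ in absolute value. Make the replacements

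$$f>0\ \mapsto\ f(x)-\epsilon(t),\qquad f\ge0\ \mapsto\ f(x)+\epsilon(t). \tag{6}$$

Each resulting number is strictly positive if its atom holds at $a$, and strictly negative otherwise. Replacing "and" by min and "or" by max, we get a payoff whose sign strictly favors the winner.

**Removal of $\epsilon(t)$.** Let $g_0(u)=u^2$ and $g_{j+1}=g_j\circ g_j$. Define $C_0(u,w)=u^2-w$ and

$$C_{j+1}(u,w)=\max_{y\in[0,1]}\ \min_{e\in\{0,1\}}C_j\big(eu+(1-e)y,\ ey+(1-e)w\big). \tag{7}$$

For $u\in[0,1]$ and real $w$, induction gives two facts.

- If $g_j(u)<w$, then $C_j(u,w)<0$. For the inductive step, every $y$ satisfies $g_j(u)<y$ or $g_j(y)<w$.
- If $u>0$ and $g_j(u)>w$, then $C_j(u,w)>0$. For the inductive step, take $y$ slightly below $g_j(u)$.

The binary digits $t_0,\dots,t_k$ of $t$ are constants or the bits $b_i$, and $k=O(r)$. With $y_0=\frac12$ and $y_{k+1}=w$, put

$$C(w)=\max_{y_1,\dots,y_k\in[0,1]}\ \min_{0\le j\le k}\big[t_jC_j(y_j,y_{j+1})+(1-t_j)(y_j-y_{j+1})\big].$$

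The same argument shows that $C(w)$ has the sign of $\epsilon(t)-w$ whenever the latter is non-zero. We may thus replace the two numbers in (6) by $-C(f(x))$ and $C(-f(x))$. All extrema are attained, so the value of the whole game strictly favors the winner.

Write each maximum or minimum of two terms $f,g$ as an extremum of $\mu f+(1-\mu)g$ over $\mu\in[0,1]$. Give the bound variables distinct names and move all extrema to the front, interchanging max and min under a minus sign. What remains is an arithmetic circuit of polynomial size whose gate values are bounded on the unit cube. It therefore has a computable Lipschitz bound $\Lambda$ of polynomial bit length.

Finally, let each binary variable $e$ range over $[0,1]$, and charge its owner $2\Lambda e(1-e)$. The charge is at least $\Lambda$ times the distance to $\{0,1\}$, so the value is unchanged. We have proved the following.

**Theorem 2.** *From a sentence $\Theta$ one can construct in polynomial time an arithmetic circuit $F$ with rational constants, a bound in binary for its gate values on the unit cube, and operators $\operatorname{opt}_i\in\{\max,\min\}$, such that*

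$$V=\operatorname*{opt_1}_{x_1\in[0,1]}\cdots\operatorname*{opt_k}_{x_k\in[0,1]}F(x)$$

*is strictly positive if $\Theta$ is true and strictly negative if $\Theta$ is false.*

By adding a dummy variable we may take $\operatorname{opt}_1=\max$.

---

\*Basu, S., Pollack, R., and Roy, M.-F., *Algorithms in Real Algebraic Geometry*, 2nd ed., 2006, Theorem 14.16.

## §3. Two Special Cases.

Let $N$ be a large integer. The symbols $O$ and $o$ refer to $N\to\infty$ and are uniform in everything else. Lipschitz constants refer to the $\ell_1$ norm. Put

$$\kappa=N^{-4},\qquad B=N^6,\qquad S=50N^8,\qquad X=N^9,\qquad M=N^{60}. \tag{8}$$

Our games will have at most $N$ bettors and horses, total budget $O(X)$, and all $s_j\ge N^{36}$. Each bettor will have two or three *own horses*, with weights $v_j=s_j+O(X)$, and weight zero on the rest. Money placed on a horse of weight zero is called *waste*.

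Whatever the others do, a unit on an own horse returns $1+O(N^{-27})$. Hence

$$U_i=B_i-\text{waste}+O(N^{-18}).$$

Call a bet *admissible* if its waste is at most $N^{-6}$, and call a history admissible if all its bets are. An inadmissible bet is worse than every bet without waste. We therefore need only compare admissible bets after admissible histories. We shall also use the following observation.

**(A)** Suppose that the final pools on a bettor's own horses are an $O(1)$-Lipschitz function of his admissible bet. Then he wastes nothing.

Indeed, transferring waste $\delta$ to an own horse raises (2) by $\delta(1-o(1))$.

Consider next a bettor with budget $C$ and own horses $a,b$, on which all other stakes total fixed amounts $A,E$. This is Thrall's problem with two horses. It is strictly concave, and the optimal bet $g$ on $a$ satisfies

$$g=0\iff A\ge\frac{v_a}{v_b}\,\frac{(E+C)^2}{E}. \tag{9}$$

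When $0<g<C$ we have $v_aA/(A+g)^2=v_bE/(E+C-g)^2$. Logarithmic differentiation gives

$$\frac{\partial g}{\partial A}=-(1+o(1))\frac{E}{2(A+E)},\qquad \frac{\partial g}{\partial E}=(1+o(1))\frac{A}{2(A+E)}. \tag{10}$$

In particular $g$ is $O(1)$-Lipschitz.

**The network.** We build a network from groups of consecutive bettors, called *relays*, and one further group, the *switch*. They communicate through *wires*, which are horses with public stake $M+O(X)$. Each group *reads* one wire by means of a bettor called its *guard*. The *level* of a wire is its current pool, plus the budgets of the guards still to read it, minus $M$. Levels are always $O(X)$. We may shift them by constants of this size by altering the public stakes.

Put

$$R(P)=\frac{P^2}{P-B},\qquad \varphi(t)=R(M+t)-R(M)=t-\frac{B^2t}{(M-B)(M-B+t)}. \tag{11}$$

For $t=O(X)$ we have $\frac12\le\varphi'(t)\le1$.

A relay from wire $b$ to wire $c$ has a gain $k\in[2\kappa^6,\kappa]$ and an offset $\beta\in[0,B]$. It has a horse $a$ of its own, its *intake*, with public stake $kR(M)-B$. It consists of two bettors, in this order:

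| bettor | budget | weights |
|---|---|---|
| leader | $B+\beta$ | $kR(M)+3B/4$ on $a$; $M$ on $c$ |
| guard | $B$ | $kM$ on $a$; $M$ on $b$ |

The relay is *full* if $\beta=B$.

The switch reads a wire $b$ and feeds two wires $c,w$. It has a horse $a$ of its own, with public stake $M-X$. It consists of three bettors, in this order:

| bettor | budget | weights |
|---|---|---|
| leader | $2X$ | $M+\alpha$ on $a$; $M$ on $c$ |
| guard | $X$ | $M-X$ on $a$; $M$ on $b$ |
| follower | $S$ | $M+10S$ on $a$; $(M+S/2)^2/(M-S/2)$ on $w$ |

The number $\alpha=O(X)$ is fixed below. The initial levels of $b,c,w$ are $O(B)$, $-X$ and $-S/2+o(1)$.

The network obeys these rules.

1. Every group feeding a wire acts before every group reading it.
2. A wire read by the switch, or by a relay that is not full, has no other reader.
3. The output wires of the switch are fed by no relay and read only by full relays. Relays acting after the switch share no wire with relays acting before it.
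4. The network is preceded only by bettors of budget 3. No horse of the switch is an own horse of theirs, and each intake is an own horse of at most one of them.

We now determine the behavior of the groups by backward induction. In treating one group we assume Theorem 3 below for all later groups.

**The relay.** Let $t$ be the level of its input wire, and let $\delta\le4$ be the amount already bet on its intake. Later bettors add only constants to the guard's own horses. By (A) and (9), the guard wastes nothing, and he stays off the intake exactly when the leader's bet $x$ on it satisfies

$$x\ge x^*=B+k\varphi(t)-\delta=B(1+o(1)).$$

A change of total size $\eta$ in the stakes changes the levels computed by later relays by a total of at most $\eta/(1-N\kappa)\le2\eta$, as long as the switch is not involved. By rule 3, and because the guard of the switch always adds a constant to its input, a later switch does not affect the leader's pools. These pools are thus $O(1)$-Lipschitz in his bet, and by (A) he wastes nothing.

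Put $P_0=kR(M)$. The leader's marginal return on $c$ is $1+O(X/M)$, and $P_0X/M=O(N^5)=o(B)$. Hence, almost everywhere,

$$P_0\,U'(x)=\tfrac34B-(P_a-P_0)-x\,P_a'(x)+o(B). \tag{12}$$

For $x>x^*$ we have $P_a'=1$ and $P_a-P_0\ge-o(B)$, so (12) is negative. For $x<x^*$, (10) shows that the guard bets at most $(\frac12+o(1))B$ on $a$. Then $P_a'=\frac12+o(1)$ and $P_a-P_0\le o(B)$, so (12) is positive. The leader therefore bets exactly $\min(x^*,B+\beta)$ on the intake. In a full relay this is always $x^*$.

**The switch.** When the switch is reached, write the levels of $b,c,w$ as $t$, $-X+\delta_c$ and $-S/2+u$. Let $\delta_a$ be the amount already bet on $a$. Then $t=O(NB)=o(S)$, and $u,\delta_a,\delta_c$ are $o(1)$.

Let $T_1(t)$ and $T_2(u)$ be the thresholds (9) of the guard and the follower. They are rational functions with

$$T_1(0)=M,\qquad T_2(0)=M+10S,\qquad T_1'=1+o(1),\qquad T_2'=1+o(1).$$

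The follower obeys (9) and (10). He puts all of $S$ on $a$ until the pool he finds there reaches $M+6S+o(S)$. He then withdraws at rate $\frac14+o(1)$, and is out from $T_2$ onward.

The guard bets as though the follower always put $S$ on $a$. Indeed, that assumption is correct when the guard leaves a pool of at most $M+5S$. Beyond that point, with or without the assumption, his marginal return on $a$ is below $v_a/T_1$, and his marginal return on $b$ is at least $v_a/T_1$. Applying (A) to the three bettors in reverse order shows that none of them wastes.

Let $x$ be the leader's bet on $a$, and put

$$x_1=T_1-M+X-S-\delta_a,\qquad x_2=T_2-M+X-\delta_a.$$

Up to $o(1)$, the slope $P_a'(x)$ takes the values $\frac34,1,\frac34,1$ on four successive intervals. Their dividing points are $x_1$, a point $X+6S+o(S)$, and $x_2$. Differentiating (2) gives

$$M\,U'(x)=\alpha+X-XP_a'-\big[P_a-M+(x-X)(P_a'+2)\big]+o(1). \tag{13}$$

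The bracket is $O(S)$ on $[x_1,x_2]$. It is at most $O(S)$ to the left of this interval and at least $-O(S)$ to the right.

The payoffs at $x_1$ and $x_2$ are

$$U^{(j)}=\frac{(M+\alpha)x_j}{T_j}+\frac{M(2X-x_j)}{M+\delta_c+X-x_j}\qquad(j=1,2). \tag{14}$$

Choose $\alpha$ so that they are equal when $t=u=\delta_a=\delta_c=0$. This is a linear equation, so $\alpha$ is rational. At that point $x_2-x_1=11S$ and $T_2-T_1=10S$, and integrating (13) shows that the solution is $\alpha=-(\frac1{11}+o(1))X$.

Since $\frac34<\frac{10}{11}<1$, the signs of (13) on the four intervals are $+,-,+,-$. The leader therefore bets $x_1$ or $x_2$, whichever pays more. Call these outcomes *state* $-$ and *state* $+$. In both, the guard puts everything on $b$.

Put $\Delta=(11M/X)(U^{(2)}-U^{(1)})$. By (13) with $P_a'=1$,

$$\partial U^{(j)}/\partial T_j=-\big(\tfrac1{11}+o(1)\big)X/M.$$

By (14), the derivatives of $U^{(1)}$ and $U^{(2)}$ with respect to $\delta_a$ differ by $O(S/M)$, and so do those with respect to $\delta_c$. Hence

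$$\Delta(0)=0,\qquad \frac{\partial\Delta}{\partial t}=1+o(1),\qquad \frac{\partial\Delta}{\partial u}=-1+o(1),\qquad \frac{\partial\Delta}{\partial\delta_a},\ \frac{\partial\Delta}{\partial\delta_c}=o(1). \tag{15}$$

This completes the induction, and we collect its conclusions.

**Theorem 3.** *After any admissible history ending just before a group of the network, the remaining groups behave as follows in every equilibrium.*

*No bettor wastes. A relay whose input has level $t$, and whose intake has received $\delta$, adds*

$$\big(\beta+\delta-k\varphi(t)\big)_+ \tag{16}$$

*to its output wire. If the relay is full, (16) is not truncated, its guard bets everything on the input wire, and its intake ends with pool $kR(M+t)$.*

*The switch takes one of its two states, namely $+$ if $\Delta>0$ and $-$ if $\Delta<0$. Its guard bets everything on $b$. Up to $o(S)$, it leaves $(c,w)$ at levels $(-10S,S/2)$ in state $+$, and $(S,-S/2)$ in state $-$.*

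We cancel the offset of every full relay in the public stake of its output wire. Its effect is then to add $\delta-k\varphi(t)$.

## §4. Iterated Maximization and Minimization.

We now build a game from the circuit $F$ of Theorem 2.

**A program for $F$.** Put

$$\gamma=\frac{B^2}{(M-B)^2},\qquad\theta=\frac{\kappa^3}{M-B},\qquad\mu(\xi)=\frac{\xi}{1-\theta\xi}.$$

Consider programs in which each new variable is obtained from earlier ones by a step

$$\xi_k=c-\lambda\xi_i-\lambda'\xi_j\qquad\text{or}\qquad\xi_k=-\gamma\mu(\xi_i). \tag{17}$$

Here $c\in[-1,1]$ and $\lambda,\lambda'\in\{0\}\cup[\frac12,2]$ are rational. Multiplication by a rational constant takes a number of steps proportional to its bit length. Squares, and hence products, are given by the identity

$$\theta\xi^2=-\mu\Big(-\tfrac12\big(\mu(\xi)+\mu(-\xi)\big)\Big).$$

Write the inputs of $F$ as $(1+\xi_i)/2$, and scale its gate values down by a sufficiently large power of 2. We obtain a program that computes a positive multiple of $F$, with all variables in $[-1,1]$. Its length $\ell$ is at most $\log N$ times a polynomial in the length of $\Theta$.

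Append an even number of steps $\xi_{k+1}=-\xi_k/2$, the least such number exceeding $2\ell+\log_2M$. Let $\xi_q$ be the last variable, and let $\tilde F$ be its correct value. This is a positive multiple of $F$, and $|\tilde F|\le1/M$.

For an arbitrary assignment in $[-1,1]^q$, let $\rho_k$ be the right side of step $k$ minus its left side. Each original step magnifies earlier errors by at most 4, and each appended step halves them. Hence

$$|\xi_q-\tilde F|\le\sum_k|\rho_k|. \tag{18}$$

**The principals.** The game opens with $q$ bettors of budget 3, called *principals*, one for each $\xi_i$ in order. Those corresponding to inputs belong to team Max or team Min according to Theorem 2. The rest belong to Max. Let the teams have $q_+$ and $q_-$ members. Max *wins* in state $+$ of the switch, and Min in state $-$.

Principal $i$ has three own horses. His *working horse* and his *idle horse* have weight $\kappa R(M)$. They are the intakes of two full relays of gain $\kappa$, and all these relays read one common wire $o$ of initial level 0. His *prize horse* is a wire with public stake $M$ and weight $v=(M+1)^2/M$.

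**The wiring.** We describe the levels when nothing is wasted. The relay of an idle horse feeds an unused wire. The relay of a working horse puts the principal's bet $y_i$ on a wire. From that wire, a relay of gain $\kappa$ and offset $\kappa\varphi(1)$ produces a wire of level

$$t_i=\kappa\big(\varphi(1)-\varphi(y_i)\big)_+.$$

Define $\xi_i$ by $\varphi(t_i)=\frac12\varphi(\kappa\varphi(1))\,(1+\xi_i)$. As $y_i$ ranges over $[0,1]$, or over any larger interval $[0,y]$, $\xi_i$ ranges over exactly $[-1,1]$.

A full relay from this wire can add $-\lambda\xi_i$, up to a known constant, to any other wire, for any rational $\lambda\in[\kappa^7,\kappa^3]$. Moreover, by (11),

$$-\kappa\varphi(-\kappa^3\xi_i)-\kappa^4\xi_i=-\kappa^4\gamma\mu(\xi_i).$$

For each step (17) we can therefore form two wires of level $\kappa^4\rho_k$. Pass one of them through a full relay of gain $\kappa$. Relays of gain $\kappa$ and offset 0, reading the result and the other copy, then add to a wire $Z$ the amount

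$$\pi_k=\kappa\big(-\varphi(\kappa^4\rho_k)\big)_++\kappa\big(-\varphi(-\kappa\varphi(\kappa^4\rho_k))\big)_+.$$

This vanishes when $\rho_k=0$, and is at least $\kappa^6|\rho_k|/4\ge\kappa^7|\rho_k|$. One more relay gives $Z$ the level $t_Z=-\kappa^7\xi_q+\sum_k\pi_k$. By (18),

$$\min t_Z=-\kappa^7\tilde F, \tag{19}$$

where the minimum is over all variables other than the inputs.

A full relay of gain $\kappa$ leads from $Z$ to the input $b$ of the switch. Waste on its intake passes unchanged to $b$, so we count it as waste on $b$. Let $h$ and $h'$ be the principals' total waste on $b$ and on $w$. Choose the public stakes so that the switch receives

$$t=h-\frac{q_+}{M}-\kappa\varphi(t_Z),\qquad u=h'-\frac{q_-}{M}. \tag{20}$$

Finally, connect $c$ to each prize horse of Max, and $w$ to each prize horse of Min. Each connection is a full relay followed by a relay of offset 0, both of gain $\kappa$. Total waste in an admissible history is at most $N^{-5}$, and $\kappa^2S=50$. By Theorem 3, a prize horse receives exactly nothing from the network if its owner's team wins, and at least 4 if it loses.

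The network obeys rules 1–4. It has $O(q)$ bettors and horses, so $N$ can be taken polynomial in the length of $\Theta$. The game is thus constructed in polynomial time.

**The principals' equilibrium.** The margin $|V|$ may be extremely small. A principal who would otherwise lose may then be willing to waste money to disturb the computation. We show that he does so in one place only, and that the most he will spend there is exactly $1/M$. The constants in (20) cancel these amounts.

Call $b$ the *channel* of Max and $w$ the channel of Min. The *position* $\sigma$ after an admissible history of principals is the vector of their working bets plus their waste.

Let $G_q(\sigma)$ be the value of $\Delta$ that results from a final position. Since $t_Z$ is 2-Lipschitz in $\sigma$, (15) and (20) show that $G_q-h+h'$ is $o(1)$-Lipschitz. Since total waste is $o(\kappa)$, (16) shows that $G_q$ is unchanged if a working bet above $\frac32$ is reduced to $\frac32$.

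Let $t_o$ and $\delta_i$ be the waste in $\sigma$ on wire $o$ and on the prize horse of principal $i$. If no more is wasted on these horses, his working and idle horses both return

$$r(\sigma)=R(M)/R(M+t_o)$$

per unit. If his team wins, his greatest net gain from the prize horse, in units of this return, is

$$\tau_i(\sigma)=\max_{z\ge0}\Big[\frac{v}{r}\,\frac{z}{M+\delta_i+z}-z\Big]=\Big(\sqrt{v/r}-\sqrt{M+\delta_i}\Big)^2. \tag{21}$$

Here $v/r=M+2+o(1)$, and the maximum is attained at $z=1+o(1)$. The function $\tau_i$ equals $(1+o(1))/M$ and is $O(1/M)$-Lipschitz. It is exactly $1/M$ when $t_o=\delta_i=0$.

Let $e_i$ and $f_i$ be the unit vectors of his working horse and his channel. Define

$$G_{i-1}(\sigma)=\operatorname*{opt}_{0\le y\le3/2}G_i\big(\sigma+ye_i+\tau_i(\sigma)f_i\big), \tag{22}$$

where opt is max or min according to his team. Each step increases the Lipschitz constant of $G_i-h+h'$ by $O(1/M)$. Hence, for every $i$,

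$$G_i-h+h'\ \text{ is }\tfrac1{10}\text{-Lipschitz}. \tag{23}$$

We claim that in every equilibrium from a position $\sigma$ reached after $i$ principals:

**(I)** each remaining principal wastes only on his own channel;

**(II)** Max wins if $G_i(\sigma)>0$, and Min wins if $G_i(\sigma)<0$.

For $i=q$ this follows from Theorem 3. Assume it for $i$, and let principal $i$ face position $\sigma$. We take him to belong to Max; the other case is the same with the signs reversed. Write $r=r(\sigma)$ and $\tau=\tau_i(\sigma)$.

By (I), no later bettor wastes on $o$ or on his prize horse. He can therefore secure exactly $3r$ by putting everything on his idle horse. Suppose that he wastes $\omega$ and bets $z$ on the prize horse. Waste of his own on $o$ can only lower his return, so his payoff is at most

$$r(3-\omega+\tau)\ \text{ if Max wins},\qquad r(3-\omega-z)+\frac{vz}{M+4}\ \text{ if Max loses}. \tag{24}$$

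Since $v/(M+4)<r$, his equilibrium bet has $\omega\le\tau$, and it has $\omega=z=0$ if Max loses.

By (23), replacing any waste of total at most $\tau$ by $\tau$ on his channel does not decrease $G_i$. So if $G_{i-1}(\sigma)<0$, his equilibrium bet leaves $G_i<0$, and Min wins.

If $G_{i-1}(\sigma)>0$, he can choose the best $y$ in (22) and the best $z$ in (21), put slightly less than $\tau$ on his channel, and put the rest on his idle horse. This leaves $G_i>0$ and pays more than $3r$. By (24), Max must then win in equilibrium. This proves (II).

For (I) we need only consider an equilibrium in which Max wins. His bet then leaves $G_i\ge0$. Suppose that it wastes $\delta>0$ off his channel. Move half of this to the channel and half to his idle horse. By (23), $G_i$ rises by at least $\delta/2-3\delta/20>0$. Max now wins however later ties are broken, and his payoff is strictly higher. This contradiction proves (I).

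**The first bet.** In evaluating $G_0(0)$ by (22), waste occurs only on the channels. Every $\tau_i$ is therefore $1/M$, and the switch receives $t=-\kappa\varphi(t_Z)$ and $u=\delta_a=\delta_c=0$. Increasing functions commute with max and min, so (19) gives

$$G_0(0)=\Delta\big(-\kappa\varphi(-\kappa^7\tilde V),0,0,0\big),$$

where $\tilde V$ is a positive multiple of $V$ with $|\tilde V|\le1/M$. By (15), $G_0(0)$ has the sign of $V$ and is $o(1/M)$.

Let horse 1 be the prize horse of the first principal, who belongs to Max. If $\Theta$ is false, Max loses, and by (24) his bet $z$ on that horse is zero.

If $\Theta$ is true, Max wins. His waste $\omega$ lies on his channel, and (23) gives

$$0\le G_1\le G_0(0)-\tfrac9{10}\big(1/M-\omega\big).$$

Thus $\omega=(1-o(1))/M$. His payoff is at least 3, so

$$\frac{z(2+1/M-z)}{M+z}=\frac{vz}{M+z}-z\ \ge\ \omega.$$

This forces $z=1+o(1)$, which exceeds a quarter of his budget. Together with Theorem 1, this proves the main result.

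**Theorem 4.** *First Bet is equivalent, under polynomial-time many-one reductions, to the decision problem for the first-order theory of the real field.*

*More precisely, from any sentence $\Theta$ one can construct in polynomial time a game (1), in which each bettor gives positive probability to at most three horses, with the following property. If $\Theta$ is true, then $x_{11}\ge B_1/4$ in every equilibrium. If $\Theta$ is false, then $x_{11}=0$ in every equilibrium.*

## §5. Applications.

Fischer and Rabin⁸ proved that, for some $c>0$, every decision procedure for the real numbers with addition needs at least $2^{cL}$ steps on infinitely many sentences, $L$ being the length of the sentence. That problem is also NEXPTIME-hard. By Theorem 4, a number within $B_1/10$ of the bet $x_{11}$ of any equilibrium reveals the truth value of $\Theta$.

**Theorem 5.** *Approximating the bet $x_{11}$ of some exact equilibrium of (1) to within $B_1/10$ is NEXPTIME-hard. There is a constant $c>0$ such that every algorithm for this task takes at least $2^{L^c}$ steps on infinitely many games, $L$ being the length of the game's description.*

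So far each bettor has had to spend his whole budget, which is Thrall's first case. Theorems 4 and 5 also hold in his second case, where money may be kept back, with $H(T)=QT$ for a fixed rational $0<Q\le1$. Formula (3) needs only the new payoffs and action sets.

For the lower bound, add a horse with public stake $M^2$ and probability zero for everyone. Count money kept back as waste that lies on no horse. After a positive affine change of scale, a bettor's profit differs from (2) by $O(X/M)$, so inadmissible bets are still excluded. If later bettors keep nothing back, his rescaled profit from keeping $\delta$ is (2) plus $o(1)\delta$. The transfers used to prove (A) and (I) then remain strictly profitable, and (24) remains valid with $\omega$ denoting the waste actually bet. The same backward induction shows that no one keeps anything back, and the conclusions are unchanged.

The payoff (2) also describes Thrall's manufacturers when they hold different forecasts of the commodities' shares of revenue. It likewise describes the lottery Colonel Blotto game with individual valuations and an outside force on each battlefield. The theorems apply to the sequential forms of both.

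We make no claim about bettors who share one probability vector, about a fixed number of horses, or about bettors who are content with approximately optimal replies.

## §6. An Example.

The action of a relay can be seen with small numbers. Let $s=(8,8,25)$. The first bettor has budget 15 and $p_1=(\frac12,0,\frac12)$. The second has budget 4 and $p_2=(\frac12,\frac12,0)$. We use the weights $2p_i$.

If the first bettor ignored the second, Thrall's formula would have him put about $9.34$ on horse 1. By (9), the second stays off that horse exactly when the first puts $x\ge10$ on it. Money placed by the first on horse 2 only drives the second toward horse 1, and is never worthwhile.

For $x<10$, the first bettor's marginal return on horse 1, allowing for the reply, exceeds $.03$, while that on horse 3 is below $1/36$. For $x>10$, the former is below $8/324$ and the latter exceeds $1/36$. The equilibrium bets are therefore $(10,0,5)$ and $(0,4,0)$.

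These comparisons have strict margins, so they persist when the public stake on horse 2 is any $E$ near 8. The first bettor then plays

$$\Big(E+\frac{16}{E},\ \ 0,\ \ 15-E-\frac{16}{E}\Big).$$

He gives horse 2 no chance of winning, yet his bet is exactly a linear function of its pool plus a fraction with linear denominator. Section 4 builds all of its arithmetic from this operation.
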